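\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\te}{\Pr(y\mid \mathrm{do}(x))}

\title{Identification in difference graphs through topological orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference graph records which direct effects vary between two populations. For populations that share a topological ordering, Assaad determined when this graph identifies a total effect trivially or by a common back-door. This paper gives a simpler, self-contained proof. Once an ordering is fixed, the only set that is always a back-door set is the set of predecessors of the exposure. A common back-door must therefore be both the smallest and the largest such set, and this equality is Assaad's condition. The argument also shows that the set is unique, and it carries over to direct effects in linear models. The published extensions to populations without a shared ordering fail on a three-variable example, and they are replaced here by necessary and sufficient conditions.
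\end{abstract}

\section{Introduction}

An exposure may act differently in two populations, and an investigator may know which mechanisms differ without knowing either causal graph. Difference graphs express this knowledge. They can be learned from data \citep{Wang2018,Bystrova2026}, and they have been used to locate the root causes of anomalies \citep{Ruer2026}.

Their use for identification began with \citet{Assaad2025}. The main result of that paper, its Theorem~1, characterizes the difference graphs in which a total effect is identifiable trivially or by a common back-door, when the populations share a topological ordering. Its proof distinguishes the relative positions of exposure and outcome, then the possible roles of a third vertex. The negative cases each need their own compatible causal graphs, and the adjustment formula rests on the back-door theorem.

The present work replaces this case analysis with one equivalence, obtained by ranging over orderings instead of graphs. Necessity, sufficiency and uniqueness of the adjustment set follow together, and no identification theorem is invoked. The same argument proves the companion result on direct effects \citep[Theorem~3]{Assaad2025}. Theorems~2 and~4 of that paper, which drop the shared ordering, are false as stated. A counterexample and a corrected theorem are given separately, and the main proof does not depend on them.

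Section~\ref{sec:setup} sets out the framework. Sections~\ref{sec:total} and~\ref{sec:direct} treat total and direct effects, and Section~\ref{sec:noorder} removes the shared ordering. Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:conclusion} concludes.

\section{Difference graphs, causal effects, and orderings}
\label{sec:setup}

A structural causal model (SCM) on a finite set $\V$ expresses each $V\in\V$ as a function of its direct causes and of an exogenous variable $U_V$ \citep{Pearl2009}. Edges from direct causes to their effects form its causal graph, which is taken to be a directed acyclic graph (DAG). The sets $An(V,\G)$ and $De(V,\G)$ of ancestors and descendants both contain $V$. A set $\W$ \emph{blocks} a path if some non-collider of the path is in $\W$, or if some collider has no descendant in $\W$.

Throughout, $X$ and $Y$ are distinct vertices and $\W$ is a subset of $\V\setminus\{X,Y\}$. The total effect of $X$ on $Y$ is $\te$. In a linear SCM, the direct effect is the coefficient $\alpha_{x,y}$ of $X$ in the equation of $Y$. The coefficient of $X$ in the least-squares regression of $Y$ on $X$ and $\W$ is written $r_{YX.\W}$, variances being finite wherever it is used. For continuous variables, sums are integrals and conditional laws have their usual almost-everywhere meaning.

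\begin{definition}[Difference graph, \citealp{Assaad2025}]
Let $\M^1,\M^2$ be SCMs on $\V$ with causal DAGs $\G^1,\G^2$. Their difference graph $\D$ contains $A\to B$ exactly when the two models disagree on the direct effect of $A$ on $B$.
\end{definition}

In particular, every edge of $\D$ lies in $\G^1$ or $\G^2$, and an edge lying in just one of them is an edge of $\D$. The assumptions are those of \citet{Assaad2025}.

\begin{assumption}\label{a:hidden}
Within each SCM, the variables $U_V$ are jointly independent.
\end{assumption}
\begin{assumption}\label{a:pos}
Each SCM has a positive observational distribution.
\end{assumption}
\begin{assumption}\label{a:order}
Some total order on $\V$ is a topological ordering of both $\G^1$ and $\G^2$.
\end{assumption}

An SCM, and also its DAG, is \emph{compatible} with $\D$ if it belongs to a pair that satisfies the assumptions in force and has difference graph $\D$. Statements about $\alpha_{x,y}$ concern linear pairs only.

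\begin{definition}[Back-door and single-door criteria, \citealp{Pearl1995,Pearl1998,Spirtes1998}]
In a given DAG, $\W$ is a \emph{back-door set} if it contains no descendant of $X$ and blocks all paths between $X$ and $Y$ that have an arrow into $X$. It is a \emph{single-door set} if it contains no descendant of $Y$ and blocks all paths between $X$ and $Y$ other than the edge $X\to Y$.
\end{definition}

A \emph{common back-door} is a set that is a back-door set in every compatible DAG, and a \emph{common single-door} is defined likewise. An effect is identifiable \emph{trivially} if it is null in every compatible SCM, that is, if $\te=\Pr(y)$, respectively $\alpha_{x,y}=0$.

\begin{problem}
Given only $\D$, decide whether $\te$ is identifiable trivially or by a common back-door, and whether $\alpha_{x,y}$ is identifiable trivially or by a common single-door.
\end{problem}

A graph \emph{respects} a total order $<$ on $\V$ if all its edges point forward, and $<$ is then an \emph{ordering} of that graph. Write $\Pre(T,<)=\{V: V<T\}$. The \emph{unit SCM} of a DAG is the linear SCM with coefficient $1$ on every edge and independent standard Gaussian noises.

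\begin{observation}\label{o:compatible}
Under Assumptions~\ref{a:hidden}--\ref{a:order}, a DAG $\G$ is compatible with $\D$ iff it respects an ordering of $\D$. Its unit SCM is then compatible with $\D$.
\end{observation}
\begin{proof}
An ordering of both $\G^1$ and $\G^2$ is an ordering of $\D\subseteq\G^1\cup\G^2$. Conversely, pair the unit SCM of $\G$ with the SCM obtained from it by adding $1$ to the coefficient of every edge of $\D$.\footnote{If $\D$ has no edge, changing a noise variance makes the two SCMs distinct without changing any direct effect.}
\end{proof}

\begin{observation}\label{o:extreme}
For every vertex $T$ and ordering $<$ of a DAG $\D$,
\[
An(T,\D)\setminus\{T\}\ \subseteq\ \Pre(T,<)\ \subseteq\ \V\setminus De(T,\D),
\]
and each bound is attained by some ordering of $\D$.
\end{observation}
\begin{proof}
Directed paths run forward, which gives the bounds. To attain them, move $An(T,\D)$ to the front, or $De(T,\D)$ to the back, keeping the order otherwise. Edges still point forward, since none enters the first set and none leaves the second.
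\end{proof}

\section{Identification of total effects in a nonparametric setting}
\label{sec:total}

This section proves Theorem~1 of \citet{Assaad2025}, with the added conclusion that the common back-door is unique.

\begin{theorem}\label{t:total}
Let $\D$ be the difference graph of two SCMs. Under Assumptions~\ref{a:hidden}--\ref{a:order}, $\te$ is identifiable trivially iff \ref{A1} holds, and by a common back-door iff \ref{A2} holds:
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} $Y\in An(X,\D)$;
\item\label{A2} $X\in An(Y,\D)$, and every vertex is an ancestor or a descendant of $X$ in $\D$.
\end{enumerate}
Under \ref{A1}, $\te=\Pr(y)$. Under \ref{A2}, the only common back-door is $\W=An(X,\D)\setminus\{X\}$, and in both populations
\begin{equation}\label{e:adjust}
\te=\sum_{w}\Pr(y\mid x,w)\Pr(w),
\end{equation}
where $w$ ranges over the values of $\W$.
\end{theorem}
\begin{proof}
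By Observation~\ref{o:compatible} and Lemma~\ref{l:total} below, $\W$ is a common back-door iff $\W=\Pre(X,<)$ for every ordering $<$ of $\D$, and \eqref{e:adjust} then holds. By Observation~\ref{o:extreme}, this is equivalent to
\[
An(X,\D)\setminus\{X\}\ =\ \W\ =\ \V\setminus De(X,\D).
\]
Such a subset $\W$ of $\V\setminus\{X,Y\}$ exists exactly when \ref{A2} holds.

Under \ref{A1}, $Y$ precedes $X$ in every ordering of $\D$, so intervening on $X$ leaves $Y$ unchanged. Otherwise $X$ precedes $Y$ in some ordering (Observation~\ref{o:extreme}). The unit SCM with the single edge $X\to Y$ is then compatible, and its effect is not null.
\end{proof}

The lemma concerns a single total order and does not involve difference graphs.

\begin{lemma}\label{l:total}
A set $\W$ is a back-door set in every DAG respecting $<$ iff $\W=\Pre(X,<)$. In that case, under Assumptions~\ref{a:hidden} and~\ref{a:pos}, \eqref{e:adjust} holds in every SCM whose DAG respects $<$.
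\end{lemma}
\begin{proof}
Let $\W$ be a back-door set in the complete DAG that contains all forward edges. Then $X<Y$, because $X\leftarrow Y$ cannot be blocked. Each $V>X$ is a child of $X$, so $V\notin\W$. Each $V<X$ lies on the path $X\leftarrow V\to Y$, so $V\in\W$.

Conversely, in a DAG respecting $<$, the set $\W=\Pre(X,<)$ contains no descendant of $X$, and it blocks at $V$ any path that begins with $X\leftarrow V$.

For the formula, substitute the equations of the vertices after $X$ into one another. This gives $Y=g(X,\W,\mathbb{U}^+)$, where $\mathbb{U}^+$ collects the exogenous variables of those vertices. The pair $(X,\W)$ depends only on the other exogenous variables, so it is independent of $\mathbb{U}^+$. Intervening on $X$ changes none of $g$, $\W$ and $\mathbb{U}^+$. Hence
\[
\te=\sum_w\Pr\bigl(g(x,w,\mathbb{U}^+)=y\bigr)\Pr(w)=\sum_w\Pr(y\mid x,w)\Pr(w),
\]
where positivity allows the conditioning.
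\end{proof}

This completes the proof of the main theorem. As an illustration, let $\D$ have the edges $W_1\to X$, $X\to W_2$ and $X\to Y$. Its orderings are $(W_1,X,W_2,Y)$ and $(W_1,X,Y,W_2)$. Both put exactly $W_1$ before $X$, so $\{W_1\}$ is the common back-door. If $X\to W_2$ is deleted, $W_2$ can stand on either side of $X$, and no common back-door remains.

\section{Identification of direct effects in a linear setting}
\label{sec:direct}

Cutting the ordering at $Y$ instead of $X$ gives Theorem~3 of \citet{Assaad2025}, again with uniqueness.

\begin{theorem}\label{t:direct}
Let $\D$ be the difference graph of two linear SCMs. Under Assumptions~\ref{a:hidden}--\ref{a:order}, $\alpha_{x,y}$ is identifiable trivially iff \ref{B1} holds, and by a common single-door iff \ref{B2} holds:
\begin{enumerate}[label=\textbf{B.\arabic*}]
\item\label{B1} $Y\in An(X,\D)$;
\item\label{B2} $X\in An(Y,\D)$, and every vertex is an ancestor or a descendant of $Y$ in $\D$.
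\end{enumerate}
Under \ref{B1}, $\alpha_{x,y}=0$. Under \ref{B2}, the only common single-door is $\W=An(Y,\D)\setminus\{X,Y\}$, and $\alpha_{x,y}=r_{YX.\W}$ in both populations.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:direct} below and the two observations, $\W$ is a common single-door iff
\[
An(Y,\D)\setminus\{Y\}\ =\ \W\cup\{X\}\ =\ \V\setminus De(Y,\D),
\]
and then $\alpha_{x,y}=r_{YX.\W}$. Such a set exists exactly when \ref{B2} holds. Trivial identifiability is settled by the last paragraph of the proof of Theorem~\ref{t:total}.
\end{proof}

\begin{lemma}\label{l:direct}
A set $\W$ is a single-door set in every DAG respecting $<$ iff $\W\cup\{X\}=\Pre(Y,<)$. In that case, under Assumptions~\ref{a:hidden} and~\ref{a:pos}, $\alpha_{x,y}=r_{YX.\W}$ in every linear SCM whose DAG respects $<$.
\end{lemma}
\begin{proof}
Let $\W$ be a single-door set in the complete DAG of $<$. As before, $X<Y$. Each $V>Y$ is a child of $Y$, so $V\notin\W$. Each $V<Y$ other than $X$ lies on $X\leftarrow V\to Y$ or $X\to V\to Y$, so $V\in\W$.

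Conversely, let $\W\cup\{X\}=\Pre(Y,<)$ and take a DAG respecting $<$. Then $\W$ contains no descendant of $Y$. A path from $X$ that ends with $V\to Y$, where $V\neq X$, is blocked at $V$. On a path from $X$ that ends with $V\leftarrow Y$, the greatest vertex comes after both endpoints. It is therefore a collider with no descendant in $\W$.

Finally, the equation of $Y$ is a linear function of $(X,\W)$ plus a noise independent of $(X,\W)$. Its slopes are thus the regression coefficients, which are unique because positivity excludes collinearity.
\end{proof}

In the three-edge example of Section~\ref{sec:total}, $W_2$ can stand on either side of $Y$, so there is no common single-door.

\section{Identification without a shared topological ordering}
\label{sec:noorder}

From here on, only Assumptions~\ref{a:hidden} and~\ref{a:pos} are in force. For acyclic $\D$, Theorems~2 and~4 of \citet{Assaad2025} assert that the conditions and formulas above remain valid. To see that they do not, take independent standard Gaussian noises and
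\begin{align*}
\M^1:&\quad X=U_X,\quad Y=X+U_Y,\quad W=Y+U_W,\\
\M^2:&\quad Y=U_Y,\quad W=Y+U_W,\quad X=W+U_X.
\end{align*}
The difference graph is $W\to X\to Y$, which satisfies \ref{A2} and \ref{B2} with $\W=\{W\}$. In $\M^1$, $E(Y\mid x,w)=(x+w)/2$. Formula~\eqref{e:adjust} therefore gives the interventional mean $x/2$ instead of $x$, and $r_{YX.W}=1/2$ while $\alpha_{x,y}=1$. The trivial clauses fail too. They declare the effect of $Y$ on $W$ null, although its coefficient is $1$ in both models.

The correct conditions need some vocabulary. Write $A\Rightarrow B$ if $\D$ contains $A\to B$ but not $B\to A$. Between sets, $\Rightarrow$ must hold for all pairs of elements. An arrow $A\to B$ between vertices that are not adjacent in $\D$ is a \emph{gap}. An arrow is \emph{allowed} if it is an edge of $\D$ or a gap, so $A\to B$ is allowed unless $B\Rightarrow A$. A \emph{gapped path} is a directed path of allowed arrows, on distinct vertices, in which no two gaps are consecutive.

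\begin{theorem}\label{t:noorder}
Let $\D$ be a difference graph, possibly cyclic. Under Assumptions~\ref{a:hidden} and~\ref{a:pos}:
\begin{enumerate}[label=\textbf{C.\arabic*}]
\item\label{C1} $\te$ is identifiable trivially iff no gapped path leads from $X$ to $Y$, and $\alpha_{x,y}$ is identifiable trivially iff $Y\Rightarrow X$.
\item\label{C2} Put $(T,\mathbb{L})=(X,\W)$ for the total effect and $(T,\mathbb{L})=(Y,\W\cup\{X\})$ for the direct effect, and let $\mathbb{R}=\V\setminus(\mathbb{L}\cup\{T\})$. Then $\W$ is a common back-door, respectively single-door, iff
\[
\mathbb{L}\Rightarrow T,\qquad T\Rightarrow\mathbb{R},\qquad \mathbb{L}\Rightarrow\mathbb{R}.
\]
In that case \eqref{e:adjust}, respectively $\alpha_{x,y}=r_{YX.\W}$, holds in both populations.
\end{enumerate}
\end{theorem}

The next lemma takes over the role of Observation~\ref{o:compatible}. Call a graph \emph{realizable} if it is a subgraph of a DAG whose unit SCM is compatible with $\D$.

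\begin{lemma}\label{l:realize}
(i) Every edge of a compatible DAG is allowed. (ii) If $\mathcal{H}^1,\mathcal{H}^2$ are DAGs on $\mathbb{S}\subseteq\V$ whose symmetric difference is the set of edges of $\D$ within $\mathbb{S}$, then both are realizable. (iii) Every gapped path is realizable.
\end{lemma}
\begin{proof}
(i) Suppose that $B\Rightarrow A$ and that $A\to B$ lies in one DAG of a pair. It then lies in both, as it is not in $\D$. One of the two also contains $B\to A$, which makes a cycle.

(ii) List the vertices outside $\mathbb{S}$. Place this list after an ordering of $\mathcal{H}^1$, and place its reverse before an ordering of $\mathcal{H}^2$. Every edge of $\D$ with an end outside $\mathbb{S}$ points forward in exactly one of these two orders. Add it to the corresponding graph. The unit SCMs of the resulting DAGs have difference graph $\D$.

(iii) Let $\mathbb{S}$ be the vertices of the path, in path order. Let $\mathcal{H}^1$ consist of the gaps of the path and the forward edges of $\D$ within $\mathbb{S}$. Let $\mathcal{H}^2$ consist of the same gaps and the backward edges. Then $\mathcal{H}^1$ is a DAG containing the path. An ordering of $\mathcal{H}^2$ is obtained by reversing the path order and swapping back the two ends of each gap, since these pairs are disjoint, consecutive and not adjacent in $\D$. Now apply (ii).
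\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:noorder}]
For \ref{C1}, the claim on $\alpha_{x,y}$ is (i) and (iii) applied to the arrow $X\to Y$. By (iii), a gapped path from $X$ to $Y$ occurs in a compatible unit SCM, where no cancellation is possible and the total effect is not null. Conversely, a non-null total effect requires a directed path from $X$ to $Y$ in one DAG of a pair, and its edges are allowed by (i). A maximal run of gaps on this path, from $A$ to $B$, lies in both DAGs. So $B\to A$ lies in neither, and $A\to B$ is allowed. Replacing each maximal run by this single arrow gives a gapped path.

For \ref{C2}, suppose that the three relations hold. By (i), each compatible DAG has an ordering that lists $\mathbb{L}$, then $T$, then $\mathbb{R}$. Lemma~\ref{l:total} or~\ref{l:direct} gives the criterion and the formula. Conversely, let $\W$ satisfy the criterion in every compatible DAG. Then $X\Rightarrow Y$, since otherwise the unblockable path $X\leftarrow Y$ is realizable.

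Suppose that $T\Rightarrow V$ fails for some $V\in\mathbb{R}$. Then $V\notin\{X,Y\}$ and $V\to T$ is allowed. Complete this arrow to a two-edge path $\pi$ between $X$ and $Y$, using an edge of $\D$ in either direction if there is one, and otherwise the gap pointing away from $V$. The criterion requires $\pi$ to be blocked, but its non-collider $V$ is outside $\W$. To reach a contradiction, it suffices to realize $\pi$. Let $\pi'$ be the symmetric difference of $\pi$ and the edges of $\D$ between $V$ and $\{X,Y\}$. Since the arrows of $\pi$ are allowed, $\pi'$ has at most one edge on each pair of vertices. The edges common to $\pi$ and $\pi'$ are gaps pointing away from $V$, so $\pi$ and $\pi'$ are not both $Y\to V\to X$. Hence $X\to Y$ can be added to one of them without making a cycle, and (ii) realizes $\pi$. This proves $T\Rightarrow\mathbb{R}$.

Finally, suppose that $A\Rightarrow V$ fails for some $A\in\mathbb{L}$ and $V\in\mathbb{R}\cup\{T\}$. Then $T\to V\to A$, read as $T\to A$ if $V=T$, is a gapped path and so is realizable. If $A\in\W$, it puts a descendant of $T$ in $\W$. Otherwise $A=X$ and $T=Y$, and it is an unblocked directed path from $Y$ to $X$. Both contradict the criterion.
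\end{proof}

In the counterexample, $W$ and $Y$ are not adjacent in $\D$, so Theorem~\ref{t:noorder} rules out both a common back-door and a common single-door. The same holds, with $W_1$ in place of $W$, for the cyclic graphs (f) and (k) in Figure~2 of \citet{Assaad2025}.

\section{Related works and discussion}
\label{sec:rw}

Apart from uniqueness, the statements of Theorems~\ref{t:total} and~\ref{t:direct} are due to \citet{Assaad2025}. So is the obstruction behind them: a vertex may have to be included in one compatible DAG and excluded in another. The original proof uses three lemmas for each theorem together with the back-door or single-door theorem, and it asserts the existence of the compatible DAGs it needs without constructing them. Here, Observation~\ref{o:compatible} constructs all compatible DAGs at once. The complete DAG of an ordering then decides the membership of every vertex simultaneously, and two extreme orderings replace the case distinctions.

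Several ingredients are well known. That the predecessors of an exposure form a valid adjustment set is a standard consequence of the criterion of \citet{Pearl1995}. It appears, for instance, in \citet[Proposition~3.2]{Vashishtha2023} and \citet{Saarela2026}, and the derivations of the two formulas above are the usual structural-equation arguments. The idea of replacing an unknown DAG by the complete DAG of its ordering is used by \citet{Buhlmann2014}. Observation~\ref{o:extreme} is a standard fact on linear extensions of partial orders. What this work adds to the proof is the reduction to these ingredients: under Assumption~\ref{a:order}, a difference graph constrains either causal DAG only through its orderings, and each ordering admits at most one set. Sets valid across other classes of DAGs, notably Markov equivalence classes, are studied by \citet{Maathuis2015} and \citet{Perkovic2018}.

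\section{Conclusion}
\label{sec:conclusion}

With a shared topological ordering, a common back-door exists exactly when all orderings of the difference graph place the exposure before the outcome and give the exposure the same predecessors. For a common single-door, it is the predecessors of the outcome that must agree. Without a shared ordering, ancestry in the difference graph is not enough, and Theorem~\ref{t:noorder} gives the exact conditions. Like the original theorems, these results concern trivial identification and common adjustment sets. It remains to determine which further effects can be identified by using the two observational distributions jointly.

\begin{thebibliography}{99}

\bibitem[Assaad(2025)]{Assaad2025}
C.~K. Assaad. Causal reasoning in difference graphs. In \emph{Proceedings of the Fourth Conference on Causal Learning and Reasoning}, PMLR 275:15--30, 2025. arXiv:2411.01292. Numbering follows the arXiv version.

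\bibitem[B\"uhlmann et~al.(2014)]{Buhlmann2014}
P.~B\"uhlmann, J.~Peters, and J.~Ernest. CAM: Causal additive models, high-dimensional order search and penalized regression. \emph{Annals of Statistics}, 42(6):2526--2556, 2014.

\bibitem[Bystrova and Devijver(2026)]{Bystrova2026}
D.~Bystrova and E.~Devijver. Constraint-based difference graph discovery in a linear setting. arXiv:2606.13947, 2026.

\bibitem[Maathuis and Colombo(2015)]{Maathuis2015}
M.~H. Maathuis and D.~Colombo. A generalized back-door criterion. \emph{Annals of Statistics}, 43(3):1060--1088, 2015.

\bibitem[Pearl(1995)]{Pearl1995}
J.~Pearl. Causal diagrams for empirical research. \emph{Biometrika}, 82(4):669--688, 1995.

\bibitem[Pearl(1998)]{Pearl1998}
J.~Pearl. Graphs, causality, and structural equation models. \emph{Sociological Methods \& Research}, 27(2):226--284, 1998.

\bibitem[Pearl(2009)]{Pearl2009}
J.~Pearl. \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press, second edition, 2009.

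\bibitem[Perkovi\'c et~al.(2018)]{Perkovic2018}
E.~Perkovi\'c, J.~Textor, M.~Kalisch, and M.~H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. \emph{Journal of Machine Learning Research}, 18(220):1--62, 2018.

\bibitem[Ruer et~al.(2026)]{Ruer2026}
A.~Ruer, T.~Loranchet, D.~Bystrova, and C.~K. Assaad. Root cause analysis via difference graph discovery from linear time-series data. arXiv:2608.21117, 2026.

\bibitem[Saarela and Karvanen(2026)]{Saarela2026}
O.~Saarela and J.~Karvanen. Graph-based causal variance decompositions: When ``variance explained'' means causation. arXiv:2608.27140, 2026.

\bibitem[Spirtes et~al.(1998)]{Spirtes1998}
P.~Spirtes, T.~Richardson, C.~Meek, R.~Scheines, and C.~Glymour. Using path diagrams as a structural equation modeling tool. \emph{Sociological Methods \& Research}, 27(2):182--225, 1998.

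\bibitem[Vashishtha et~al.(2023)]{Vashishtha2023}
A.~Vashishtha, A.~G. Reddy, A.~Kumar, S.~Bachu, V.~N. Balasubramanian, and A.~Sharma. Causal order: The key to leveraging imperfect experts in causal inference. arXiv:2310.15117, 2023.

\bibitem[Wang et~al.(2018)]{Wang2018}
Y.~Wang, C.~Squires, A.~Belyaeva, and C.~Uhler. Direct estimation of differences in causal graphs. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\end{thebibliography}

\end{document}
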